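\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{NULL PLAYER NEUTRALITY IN TU-GAMES: A SHORT PROOF BY AVERAGING}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gon\c{c}alves-Dosantos, Mart\'inez and S\'anchez-Soriano proved that, for TU-games with at least three players, the solutions satisfying efficiency, linearity, symmetry, and \emph{null player neutrality} are the affine combinations of the Shapley and equal division solutions. We give a short, self-contained proof based on one identity: such a solution does not distinguish a unanimity game from the average of the dictator games of its members. The formula is read off from this identity, with no case distinction and no need for a third player. The same argument describes all the solutions obtained when linearity is weakened to additivity and the other three axioms are kept.
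\end{abstract}

\textbf{Keywords}: TU-games, null player neutrality, Shapley solution, equal division solution, dictator games.

\textbf{JEL Codes}: C71, D71

\section{Introduction}

A central question in the theory of cooperative games with transferable utility (TU-games) is how closely rewards should follow contributions. Under the \emph{Shapley value} \citep{Shapley53} only marginal contributions count, whereas under the \emph{equal division solution} they do not count at all. The convex combinations of the two are the \emph{egalitarian Shapley values} of \citet{Joosten96}. They have been characterized by \citet{Brink13} through a monotonicity requirement, and by \citet{Casajus13} with the help of a sign condition on the payoffs of null players.

\citet{GMS26} recently added \emph{null player neutrality} to this list of axioms. It asks that, when a game in which some player is null is added to another game, the effect on that player depend on the added game only through the worth of its grand coalition. Their main result (Theorem~2 therein) states that, with at least three players, an efficient, linear, and symmetric solution has this property exactly when it is an affine combination of the Shapley and equal division solutions. Their proof compares the payoffs of null players across all pairs of unanimity games, by cases, and then computes and checks the remaining payoffs.

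The contribution of this paper is a simpler proof of that result (Theorem~\ref{thm1}). We do not compare unanimity games with one another. Instead, we compare the unanimity game of a coalition with the game in which a member of that coalition is drawn at random to be a dictator. The axioms immediately give these two games the same payoffs, and the payoffs in the second game are an average of vectors that are explicit up to one parameter per player. Applied to the grand coalition, this identity shows that the parameters coincide. Applied to an arbitrary coalition, it is then the desired formula.

Several ingredients come from earlier work. The unanimity basis, and the use of efficiency and symmetry to settle the payoffs of the non-null players, are due to \citet{Shapley53}. The difference between the two games we compare is a standard element of the kernel of the Shapley value. This kernel was studied by \citet{Kleinberg85} and \citet{Dragan89}, and invariance under the addition of games from it has been used as an axiom by \citet{Beal15} and \citet{Yokote15}. It is also known that, on additive games, every efficient, linear, and symmetric solution is an affine combination of the two solutions above. \citet[equation~(1)]{Funaki25} deduce this from the representation of all such solutions by \citet{Ruiz98}. Finally, \citet{Feys26} describes those solutions by one parameter per coalition size, and proves the version of the characterization in which the share of a null player is prescribed in advance. Our proof invokes none of these results, nor Shapley's uniqueness theorem.

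Section~\ref{prel} fixes the notation. Section~\ref{NPN} states the axioms, gives the proof, and compares it with the original one. Section~\ref{further} applies the argument to additive solutions (Theorem~\ref{thm2}), and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prel}

Throughout, $N$ is a fixed set of $n\geq 2$ \textbf{players}. A \textbf{TU-game} is a function $v:2^N\to\mathbb{R}$ with $v(\varnothing)=0$, and $\V^N$ is the vector space of these games. For a \textbf{coalition} $T\subseteq N$, we let $t=|T|$ and denote by $\one_T\in\mathbb{R}^N$ its indicator vector. Braces around singletons are omitted.

Player $i$ is \emph{null} in $v$ when $v(S\cup i)=v(S)$ for every $S\subseteq N\setminus i$. Players $i$ and $j$ are \emph{symmetric} in $v$ when $v(S\cup i)=v(S\cup j)$ for every $S\subseteq N\setminus\{i,j\}$.

For $T\neq\varnothing$, the \emph{unanimity game} $u_T$ takes the value $1$ on the coalitions containing $T$ and $0$ on all others. These games form a basis of $\V^N$, because the matrix $(u_T(S))_{S,T\neq\varnothing}$ is triangular with unit diagonal when coalitions are listed by size. We call $u_k$ the \emph{dictator game} of player $k$.

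A \textbf{solution} is a map $\varphi:\V^N\to\mathbb{R}^N$. We need the following ones.

\medskip
\textbf{Shapley solution}. With $P_i^\pi$ the set of players preceding $i$ in an order $\pi$ of $N$,
$$
\varphi^{Sh}_i(v)=\frac{1}{n!}\sum_{\pi}\bigl(v(P_i^\pi\cup i)-v(P_i^\pi)\bigr).
$$

\textbf{Equal division solution}. Every player $i$ receives $\varphi^{ED}_i(v)=v(N)/n$.

\medskip
\textbf{Affine combinations}. For $\alpha\in\mathbb{R}$, let $\varphi^\alpha=\alpha\varphi^{ED}+(1-\alpha)\varphi^{Sh}$.

\medskip
In $u_T$, the last member of $T$ in an order contributes $1$ and everybody else contributes $0$. Each member of $T$ is last equally often, so
\begin{equation}\label{eq_target}
\varphi^\alpha(u_T)=\frac{\alpha}{n}\one_N+\frac{1-\alpha}{t}\one_T .
\end{equation}

\section{Null player neutrality}\label{NPN}

We begin with three classical axioms. They require that the whole worth be distributed, that payoffs respect linear operations on games, and that interchangeable players be paid alike.

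\medskip
\textbf{Efficiency}. $\sum_{i\in N}\varphi_i(v)=v(N)$ for all $v\in\V^N$.

\medskip
\textbf{Linearity}. $\varphi(av+bw)=a\varphi(v)+b\varphi(w)$ for all $v,w\in\V^N$ and $a,b\in\mathbb{R}$.

\medskip
\textbf{Symmetry}. $\varphi_i(v)=\varphi_j(v)$ whenever $i$ and $j$ are symmetric in $v\in\V^N$.

\medskip
All three clearly hold for $\varphi^{ED}$. They also hold for $\varphi^{Sh}$: marginal contributions telescope along each order, they are linear in the game, and exchanging two symmetric players in an order exchanges their contributions. Moreover, $\varphi^{Sh}$ pays zero to null players.

The fourth axiom is the one proposed by \citet{GMS26}.

\medskip
\textbf{Null player neutrality}. $\varphi_i(v+w)=\varphi_i(v+u)$ whenever $v,w,u\in\V^N$, player $i$ is null in $w$ and in $u$, and $w(N)=u(N)$.

\medskip
We can now prove their characterization, which they stated for $n\geq 3$.

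\begin{theorem}[\citealp{GMS26}]\label{thm1}
The solutions that satisfy efficiency, linearity, symmetry, and null player neutrality are exactly the solutions $\alpha\varphi^{ED}+(1-\alpha)\varphi^{Sh}$ with $\alpha\in\mathbb{R}$.
\end{theorem}

\begin{proof}
Each $\varphi^\alpha$ inherits the first three axioms from $\varphi^{ED}$ and $\varphi^{Sh}$. It satisfies the fourth because $\varphi^\alpha_i(v+w)=\varphi^\alpha_i(v)+\alpha w(N)/n$ when $i$ is null in $w$.

Conversely, let $\varphi$ satisfy the axioms. By \emph{symmetry}, the players other than $k$ receive a common payoff in $u_k$, which we write as $\alpha_k/n$. By \emph{efficiency}, $\varphi(u_k)=\frac{\alpha_k}{n}\one_N+(1-\alpha_k)\one_k$.

For $T\neq\varnothing$, compare $u_T$ with $\frac1t\sum_{k\in T}u_k$, which is the game $S\mapsto|S\cap T|/t$. In both games $N$ is worth $1$, the players outside $T$ are null, and the members of $T$ are symmetric. Each outsider is paid the same in both, by \emph{null player neutrality} with $v=0$. So is each member of $T$, since by \emph{efficiency} and \emph{symmetry} the members split the rest equally. Hence, by \emph{linearity},
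\begin{equation}\label{eq_avg}
\varphi(u_T)=\frac1t\sum_{k\in T}\varphi(u_k)
=\frac1t\sum_{k\in T}\Bigl(\frac{\alpha_k}{n}\one_N+(1-\alpha_k)\one_k\Bigr).
\end{equation}
For $T=N$, \emph{symmetry} gives $0=\varphi_i(u_N)-\varphi_j(u_N)=(\alpha_j-\alpha_i)/n$, so all the $\alpha_k$ equal one number $\alpha$. The right-hand side of \eqref{eq_avg} is then that of \eqref{eq_target}. Thus the linear maps $\varphi$ and $\varphi^\alpha$ agree on a basis, and $\varphi=\varphi^\alpha$.
\end{proof}

Let us compare this with the original proof. Its main step is the claim that $\varphi_i(u_T)=\varphi_j(u_{T'})$ for all nonempty $T,T'$ and all $i\notin T$, $j\notin T'$. When $T\cup T'\neq N$, the two payoffs are linked through a common null player. When $T\cup T'=N$, the hypothesis $n\geq3$ is used to construct an auxiliary coalition, and the payoffs are linked through its unanimity game. The payoff of the members of $T$ is then solved for, and the candidate formula is checked separately inside and outside $T$.

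The proof above dispenses with that claim, and hence with its cases and auxiliary choices. It handles one coalition at a time and applies null player neutrality in a single step. It also explains why the Shapley value appears: its payoff vector $\one_T/t$ is the average of the vectors $\one_k$, $k\in T$.

The next remark shows that the two arguments draw on different consequences of symmetry.

\begin{remark}
The original proof applies symmetry only within unanimity games. However its cases are arranged, an argument of this kind needs a third player. Indeed, let $N=\{1,2\}$ and define a linear solution by
$$
\varphi(u_1)=(1,0),\qquad \varphi(u_2)=\varphi(u_N)=\bigl(\tfrac12,\tfrac12\bigr).
$$
It is efficient and pays symmetric players equally in every unanimity game. Null player neutrality holds trivially, since a two-player game in which a given player is null is determined by the worth of $N$. Yet the null player receives $0$ in $u_1$ and $\frac12$ in $u_2$. Our proof rules this solution out by applying symmetry to $\frac12(u_1+u_2)$.
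\end{remark}

\section{Further insights}\label{further}

\citet[Remark~4]{GMS26} use a Hamel basis to show that Theorem~\ref{thm1} fails if linearity is replaced by the following weaker axiom.

\medskip
\textbf{Additivity}. $\varphi(v+w)=\varphi(v)+\varphi(w)$ for all $v,w\in\V^N$.

\medskip
The averaging argument identifies all the solutions that arise. Write $\varphi^\alpha=\varphi^{Sh}+\alpha(\varphi^{ED}-\varphi^{Sh})$. The only change is that multiplication by $\alpha$ gives way to an \emph{additive function}, that is, a map $g:\mathbb{R}\to\mathbb{R}$ with $g(x+y)=g(x)+g(y)$ for all $x,y$.

\begin{theorem}\label{thm2}
A solution $\varphi$ satisfies efficiency, additivity, symmetry, and null player neutrality exactly when, for some additive function $g$,
\begin{equation}\label{eq_add}
\varphi_i(v)=\varphi^{Sh}_i(v)+g\bigl(\varphi^{ED}_i(v)-\varphi^{Sh}_i(v)\bigr)
\qquad\text{for all } v\in\V^N,\ i\in N.
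\end{equation}
\end{theorem}

\begin{proof}
A solution of the form \eqref{eq_add} is additive and symmetric. It is efficient because the $n$ arguments of $g$ add up to zero. If $i$ is null in $w$, then $\varphi_i(v+w)=\varphi_i(v)+g(w(N)/n)$, which gives null player neutrality.

Conversely, let $\varphi$ satisfy the axioms, and let $g_k(x)$ be the common payoff of the players other than $k$ in the game $nx\,u_k$. By \emph{additivity}, $g_k$ is an additive function. In particular $n\,g_k(x/n)=g_k(x)$, so \emph{efficiency} yields
$$
\varphi(x\,u_k)=g_k(x/n)\one_N+\bigl(x-g_k(x)\bigr)\one_k .
$$
Let $T\neq\varnothing$. In both $tx\,u_T$ and $\sum_{k\in T}x\,u_k$, the worth of $N$ is $tx$, the players outside $T$ are null, and the members of $T$ are symmetric. As in the proof of Theorem~\ref{thm1}, the two games receive the same payoffs. Hence, by \emph{additivity},
$$
\varphi(tx\,u_T)=\sum_{k\in T}\Bigl(g_k(x/n)\one_N+\bigl(x-g_k(x)\bigr)\one_k\Bigr).
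$$
For $T=N$, \emph{symmetry} shows that all the $g_k$ equal one function $g$. Therefore
$$
\varphi(tx\,u_T)=g(tx/n)\one_N+\bigl(x-g(x)\bigr)\one_T .
$$
This is \eqref{eq_add} for $v=tx\,u_T$, because $\varphi^{Sh}(v)=x\one_T$ and $\varphi^{ED}(v)=(tx/n)\one_N$. Every game is a finite sum of such games, and both sides of \eqref{eq_add} are additive in $v$.
\end{proof}

\section{Conclusions}\label{concl}

The characterization of \citet{GMS26} follows from one observation: under efficiency, symmetry, and null player neutrality, requiring the unanimity of a coalition yields the same payoffs as drawing a dictator from it at random. Linearity turns this observation into the formula $\alpha\varphi^{ED}+(1-\alpha)\varphi^{Sh}$ (Theorem~\ref{thm1}). Additivity turns it into the analogous formula with an additive function in place of $\alpha$ (Theorem~\ref{thm2}).

\begin{thebibliography}{99}

\bibitem[B\'eal et~al.(2015)]{Beal15}
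B\'eal, S., R\'emila, E., and Solal, P. (2015). Axioms of invariance for TU-games. \emph{International Journal of Game Theory}, 44, 891--902.

\bibitem[van~den Brink et~al.(2013)]{Brink13}
van den Brink, R., Funaki, Y., and Ju, Y. (2013). Reconciling marginalism with egalitarianism: consistency, monotonicity, and implementation of egalitarian Shapley values. \emph{Social Choice and Welfare}, 40, 693--714.

\bibitem[Casajus and Huettner(2013)]{Casajus13}
Casajus, A. and Huettner, F. (2013). Null players, solidarity, and the egalitarian Shapley values. \emph{Journal of Mathematical Economics}, 49, 58--61.

\bibitem[Dragan et~al.(1989)]{Dragan89}
Dragan, I., Potters, J., and Tijs, S. (1989). Superadditivity for solutions of coalitional games. \emph{Libertas Mathematica}, 9, 101--110.

\bibitem[Feys(2026)]{Feys26}
Feys, F. M. V. (2026). The geometry of cooperative game solutions: stratified egalitarian Shapley values. arXiv:2605.22847.

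\bibitem[Funaki et~al.(2025)]{Funaki25}
Funaki, Y., Koriyama, Y., Nakada, S., and Tamura, Y. (2025). Characterizing the ELS values with fixed-population invariance axioms. arXiv:2511.04996, version of May 2026.

\bibitem[Gon\c{c}alves-Dosantos et~al.(2026)]{GMS26}
Gon\c{c}alves-Dosantos, J. C., Mart\'inez, R., and S\'anchez-Soriano, J. (2026). Null player neutrality in TU-games: egalitarian and Shapley solutions. arXiv:2605.20113.

\bibitem[Joosten(1996)]{Joosten96}
Joosten, R. (1996). \emph{Dynamics, Equilibria, and Values}. PhD thesis, Maastricht University.

\bibitem[Kleinberg and Weiss(1985)]{Kleinberg85}
Kleinberg, N. L. and Weiss, J. H. (1985). Equivalent $n$-person games and the null space of the Shapley value. \emph{Mathematics of Operations Research}, 10, 233--243.

\bibitem[Ruiz et~al.(1998)]{Ruiz98}
Ruiz, L. M., Valenciano, F., and Zarzuelo, J. M. (1998). The family of least square values for transferable utility games. \emph{Games and Economic Behavior}, 24, 109--130.

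\bibitem[Shapley(1953)]{Shapley53}
Shapley, L. S. (1953). A value for $n$-person games. In Kuhn, H. W. and Tucker, A. W., editors, \emph{Contributions to the Theory of Games II}, 307--317. Princeton University Press.

\bibitem[Yokote(2015)]{Yokote15}
Yokote, K. (2015). Weak addition invariance and axiomatization of the weighted Shapley value. \emph{International Journal of Game Theory}, 44, 275--293.

\end{thebibliography}

\end{document}
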